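# Perpetual Oscillation of Interacting Kalman Filters in Word-of-Mouth Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In word-of-mouth social learning, $m$ Kalman filters pass noisy estimates along a chain, and the last one sets everybody's prior. For a scalar state, Krishnamurthy and Rojas proved that the public variance at time $k$, multiplied by $k^{1/(2^m-1)}$, tends to a constant. We ask whether the error ellipsoid of a vector state likewise settles to a shape. For two agents it does, in every dimension. For three or more it need not. Although the state and all noise statistics are constant, the error ellipse can rotate forever, periodically in $\log k$, for almost every prior. In the plane, the critical noise condition number $\kappa$ at which convergence can fail satisfies $\log\kappa\sim\sqrt{12\pi/m}$. In high dimensions, long chains with nearly isotropic noise can approximate any smooth flow on a closed manifold, so the covariance dynamics can be chaotic.

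## I. Introduction and Problem Formulation

Agents who learn from one another's estimates learn slowly, because an accurate public belief makes each estimate insensitive to fresh data. Vives [2] showed that one noisy link reduces the growth of precision from $k$ to $k^{1/3}$; see also [3]. Krishnamurthy and Rojas [1] obtained the exponent $1/(2^m-1)$, with its exact constant, for a chain of $m$ scalar Kalman filters. They also showed that re-weighting the prior improves the exponent.

Two later papers extend this model. Da Col, Rojas and Krishnamurthy [4] treat a moving scalar state. They prove that the steady state is unique, prove convergence to it for two agents, and leave the vector case open. Da Col and Rojas [5] treat trees of agents who estimate a constant vector and exchange scalar predictions. They bound the covariance above and below by multiples of one power of time.

This paper examines the shape of the covariance when the agents of [1] exchange vector estimates. The ordinary Riccati recursion is a contraction [6], and a single Kalman filter estimating a constant always has a limiting error shape. We show that word of mouth destroys this property, even though every agent is Bayesian and correctly specified.

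### A. Problem Formulation

Let $\theta\sim\mathcal N(\bar\theta,P_0)$ take values in $\mathbb R^d$. At time $k$, Agent 1 observes $\theta$ in noise $\mathcal N(0,\Lambda_0)$. For $1\le j<m$, Agent $j+1$ observes the posterior mean of Agent $j$ in noise $\mathcal N(0,\Lambda_j)$. The noises are independent of each other and of $\theta$, and all covariances are positive definite. The posterior of Agent $m$, with covariance $P_k$, becomes the next public prior.

To include the re-weighting of [1], fix $0\le\delta<1$ and let Agents $1,\dots,m-1$ use the prior covariance $\tilde P=k^\delta P_{k-1}$. The Bayesian model is $\delta=0$. Agent $j$ effectively observes $\theta$ in noise of covariance $R_j$ and uses the gain $K_j=\tilde P(\tilde P+R_j)^{-1}$. Its successor inverts this gain, so

$$R_1=\Lambda_0,\qquad R_{j+1}=R_j+K_j^{-1}\Lambda_jK_j^{-T},\qquad P_k^{-1}=P_{k-1}^{-1}+R_m^{-1}.\tag{1}$$

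Define

$$N=2^m,\qquad \beta=\frac{1+\delta(N-2)}{N-1},\qquad X_k=k^\beta P_k .$$

For $d=1$, the theorems of [1] state that $X_k$ converges. Our question is whether it converges for $d\ge2$. Theorem 1 proves that it does for two agents, and Theorem 2 that it need not for three. Theorem 3 determines how much anisotropy a long chain tolerates. Theorem 4 shows that the motion can be arbitrarily complicated.

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. Invariant sets are invariant in both directions of time.

## II. Analysis

We first reduce (1) to a differential equation, and then treat two, three and $m$ agents.

Put $V_0=\tilde P$ and $V_j=K_j\tilde P$. By (1), $V_{j+1}^{-1}=V_j^{-1}+V_j^{-1}\Lambda_jV_j^{-1}$, that is,

$$V_{j+1}=V_j(V_j+\Lambda_j)^{-1}V_j,\qquad 0\le j<m.\tag{2}$$

For small covariances, step $j$ is close to $F_j(V)=V\Lambda_j^{-1}V$. Let $\Phi=F_{m-1}\circ\dots\circ F_0$, which is homogeneous of degree $N$. Theorem 5(a) in Appendix 1 shows that $X_k$ stays in a compact set of positive definite matrices, and that its limit set is invariant under

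$$\dot X=\beta X-\Phi(X).\tag{3}$$

Time in (3) corresponds to $\log k$.

The inverse of $F_j$ is the matrix geometric mean

$$F_j^{-1}(Z)=\Lambda_j^{1/2}\big(\Lambda_j^{-1/2}Z\Lambda_j^{-1/2}\big)^{1/2}\Lambda_j^{1/2},$$

which is monotone in both $\Lambda_j$ and $Z$ [7]. Hence $X\mapsto\Phi^{-1}(\beta X)$ is monotone and homogeneous of degree $1/N$. It is therefore a contraction in the complete metric $\min\{t:e^{-t}X\preceq X'\preceq e^tX\}$. So (3) has exactly one equilibrium $X^*$, which is the only possible limit of $X_k$.

The *shape* of $X$ is $X$ modulo positive scalars. Let $f_j$ and $\varphi$ be the maps induced on shapes by $F_j$ and $\Phi$. The only fixed point of $\varphi$ is the shape of $X^*$. Let $M$ be the derivative of $\varphi$ there. By homogeneity, the Jacobian of (3) at $X^*$ has the eigenvalues

$$\beta(1-N)\quad\text{and}\quad\beta(1-\nu),\quad \nu\in\operatorname{spec}M.\tag{4}$$

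### Two agents

**Theorem 1.** *If $m=2$, then for every $d$ and every prior,*

$$X_k\to\beta^{1/3}\Lambda_0^{1/2}\big(\Lambda_0^{-1/2}\Lambda_1\Lambda_0^{-1/2}\big)^{1/3}\Lambda_0^{1/2}.$$

*Proof.* Change coordinates so that $\Lambda_0=I$. Then $Y=X^{-1}$ obeys $\dot Y=-\beta Y+Y^{-1}\Lambda_1^{-1}Y^{-1}$. This is gradient descent for the strongly convex function $\frac\beta2\operatorname{tr}Y^2+\operatorname{tr}(\Lambda_1^{-1}Y^{-1})$. Distances between solutions shrink at rate at least $\beta$. The only nonempty compact invariant set is thus the equilibrium $X^*=(\beta\Lambda_1)^{1/3}$. ∎

### Three agents

For $d=2$ the shapes form a hyperbolic plane. The equilibrium shapes of $V_0,\dots,V_m$ are the vertices of a closed polygon, and a perturbation carried around this polygon comes back rotated. From three agents on, the rotation can reverse the sign of the feedback in (3).

To compute it, write $\langle z\rangle=\sqrt{1+|z|^2}$ and represent shapes by the determinant-one matrices

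$$S(z)=\begin{pmatrix}\langle z\rangle+\operatorname{Re}z&\operatorname{Im}z\\ \operatorname{Im}z&\langle z\rangle-\operatorname{Re}z\end{pmatrix},\qquad z\in\mathbb C .$$

Let $\Lambda_j$ have shape $S(a_j)$, and put $c(z,a)=\frac12\operatorname{tr}(S(a)^{-1}S(z))=\langle z\rangle\langle a\rangle-\operatorname{Re}(\bar az)$. By the Cayley–Hamilton theorem,

$$S(f_j(z))=2c(z,a_j)S(z)-S(a_j),\qquad f_j(z)=2c(z,a_j)z-a_j.\tag{5}$$

Let $z_{j+1}=f_j(z_j)$. Differentiating and then eliminating $a_j$ with (5) gives

$$\tfrac12Df_j(z_j)h=c(z_j,z_{j+1})h+z_j\operatorname{Re}(\bar g_jh),\qquad g_j=z_{j+1}-\frac{\langle z_{j+1}\rangle}{\langle z_j\rangle}z_j.\tag{6}$$

Now take a regular polygon $z_j=re^{i\omega j}$ with $m\omega\in2\pi\mathbb Z$. It is the equilibrium polygon for $\Lambda_j=S(z_j)S(z_{j+1})^{-1}S(z_j)$. Put $c=c(z_j,z_{j+1})=1+r^2(1-\cos\omega)$, so that $\Lambda_j=2cS(z_j)-S(z_{j+1})$. Each noise ellipse is the previous one turned by $\omega/2$. Their common condition number $\kappa$ satisfies

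$$\cosh(\tfrac12\log\kappa)=(2c-1)\sqrt{1+r^2}.\tag{7}$$

By (6) and rotational symmetry, $M=(2W)^m$, where

$$W=\begin{pmatrix}\cos\omega&\sin\omega\\-\sin\omega&\cos\omega\end{pmatrix}\begin{pmatrix}1&r^2\sin\omega\\0&c\end{pmatrix},\qquad \operatorname{tr}W=2\cos\omega+1-c,\quad\det W=c.\tag{8}$$

**Theorem 2.** *Let $m=3$, $d=2$ and $\Lambda_j=U^j\operatorname{diag}(\kappa,1)U^{-j}$, where $U$ is the rotation by $60^\circ$ and $\kappa\ge225$. For Lebesgue-almost every $P_0$, the limit set of $X_k$ is a nonconstant periodic orbit of (3). If $\tau$ is its period, then $X_{\lfloor e^\tau k\rfloor}-X_k\to0$.*

*Moreover, for every $m\ge3$ and $d\ge2$ there is a nonempty open set of noise covariances for which $X_k$ fails to converge for almost every $P_0$.*

**Remark 1.** Noise ellipses with axis ratio $15:1$ suffice. The orbit winds once around the shape of $X^*$. In coordinates where $X^*$ is round, the major axis of the error ellipse therefore makes a half turn each time $k$ grows by the factor $e^\tau$. The normalized error $k^\beta u^TP_ku$ converges for at most two directions $u$.

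*Proof.* Up to scale and a common rotation, these covariances come from the polygon with $\omega=2\pi/3$. Then $\operatorname{tr}W=-c$ and $\operatorname{tr}M=8c^2(3-c)$. For $c<4$, the eigenvalues of $M$ are conjugate with real part $4c^2(3-c)$. For $c\ge4$, both are negative. So both real parts are below $1$ when $c\ge2.973$.

The square of the right side of (7) is $(2c-1)^2(2c+1)/3$. It increases with $c$ and is below $56.7$ at $c=2.973$. For $\kappa\ge225$, the square of the left side is at least $(113/15)^2>56.7$. Theorem 5(b),(c) now gives the first assertion.

For the second, take $c>3$, so that both real parts are negative. Append $m-3$ links with covariance $S(z_0)$. By (6), each multiplies $M$ by $2$. Then replace every $\Lambda_j$ by $\Lambda_j\oplus I_{d-2}$. Equation (3) decouples on block-diagonal matrices, so it keeps its unstable eigenvalues. These persist under small changes of the $\Lambda_j$, and Theorem 5(b) applies. ∎

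**Remark 2.** The example also bears on the vector case left open in [4]. If $\theta$ is a random walk with increment covariance $Q$, the predicted covariance evolves by $P\mapsto P-V_m(P)+Q$. Take $Q=V_m(\eta X^*)$ with $\eta$ small. Each step of (2) is injective, so $\eta X^*$ is the only steady state. The derivative there is $I-\eta^{N-1}(D\Phi(X^*)+o(1))$. For $c>3$, this steady state is unstable.

### m agents

If the noise anisotropy is of order $\varepsilon$, each link contributes a rotation of order $\varepsilon^2$. This suggests a transition when $m\varepsilon^2$ is of order one. Let $\kappa_{m,d}$ be the supremum of the $\kappa$ such that $X_k$ converges for every prior whenever all $\Lambda_j$ have condition number at most $\kappa$.

**Theorem 3.** *In the plane,*

$$\lim_{m\to\infty}\sqrt m\,\log\kappa_{m,2}=\sqrt{12\pi}.$$

*For each $d\ge3$, the sequence $\sqrt m\log\kappa_{m,d}$ has a positive lower limit, and its upper limit is at most $\sqrt{12\pi}$.*

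**Remark 3.** The convergence below the threshold is global. On the other hand, any fixed amount of anisotropy, suitably oriented, destroys convergence in a long enough chain. We do not determine the constant for $d\ge3$.

*Proof.* Put $\varepsilon=\frac12\log\kappa$. Fix $d$ and $T=m\varepsilon^2$, and let $m\to\infty$. All estimates are uniform in the $\Lambda_j$. The claimed planar threshold is $T=3\pi$.

First let $3\pi<T<9\pi$. Use the regular polygon with $\omega\in(2\pi/m)\mathbb Z$ tending to $\arccos\frac45$. By (7), $\varepsilon^2\sim(5-4\cos\omega)r^2\sim\frac95r^2$. By (8), $W$ has eigenvalues $\sqrt c\,e^{\pm i\vartheta}$ with $\vartheta=\omega+\frac12r^2\sin\omega+O(r^4)$. Hence $m(\vartheta-\omega)\to T/6$, and the eigenvalues of $M$ have negative real parts. Theorem 5(b), applied to $\Lambda_j\oplus I_{d-2}$, gives both upper bounds.

For the lower bounds, let $L$ be a nonempty compact invariant set of (3). We show that $L=\{X^*\}$ for large $m$, provided that $T$ is small, or that $d=2$ and $T<3\pi$.

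*Step 1: all shapes in $L$ are nearly round.* Multiplying the $\Lambda_j$ by scalars only rescales (3), so assume $e^{-\varepsilon}I\preceq\Lambda_j\preceq e^\varepsilon I$. With $Z=\Phi(X)$, monotonicity of the geometric mean gives

$$e^{-\varepsilon}Z^{1/N}\preceq X\preceq e^{\varepsilon}Z^{1/N}.$$

Let $X$ maximize $\operatorname{tr}X/(\det X)^{1/d}$ on $L$. The time derivative of this ratio vanishes at $X$, so

$$\frac{d\operatorname{tr}Z}{\operatorname{tr}X}=\operatorname{tr}(X^{-1}Z)\le e^\varepsilon d^{1/N}(\operatorname{tr}Z)^{1-1/N}\le e^{2\varepsilon}d^{1/N}\frac{\operatorname{tr}Z}{\|X\|}.$$

Thus $\|X\|\le(1+o(1))\operatorname{tr}X/d$, and the maximum is $d+o(1)$. It follows that every matrix in $L$ has condition number $1+o(1)$.

*Step 2: at each scale, $\varphi$ is nearly linear.* As the coordinate of a shape, use the traceless part $x$ of $\log X$. Let $\ell_j=O(\varepsilon)$ be the coordinate of $\Lambda_j$. Then $f_j(x)=\log(e^xe^{-\ell_j}e^x)$, and operator monotonicity of the logarithm gives

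$$f_j(x)=2x+O(\varepsilon)\quad\text{uniformly in }x.\tag{9}$$

Applying (9) at the largest vertex shows that the equilibrium polygon $x^*=x_0^*,\dots,x_m^*=x^*$ has size $O(\varepsilon)$.

The function $\log(e^xe^{-\ell}e^x)$ is analytic and odd in $(x,\ell)$, and it equals $2x$ when $\ell=0$. Hence $Df_j(x_j^*)=2I+O(\varepsilon^2)$, and $D^2f_j=O(\varepsilon)$ on bounded sets. Put

$$M_n=2^{-n}Df_{n-1}(x^*_{n-1})\cdots Df_0(x_0^*),\qquad 0\le n\le m.$$

Then $\det M_n>0$ and $\|M_n^{\pm1}-I\|\le e^{C_dT}-1$.

Given $0<\varrho\le1$, let $n\le m$ be the largest integer with $2^n\varrho\le1$. We claim that

$$\varphi(x^*+h)-x^*=N\big(M_nh+O(\varepsilon\varrho)\big)\qquad\text{for }|h|\le\varrho.\tag{10}$$

Let $x_j^*+h_j$ be the successive images of $x^*+h$. Then

$$h_{j+1}=Df_j(x_j^*)h_j+O(\varepsilon|h_j|^2),$$

by Taylor's formula if $|h_j|\le1$ and by (9) otherwise. So $b_j=2^{-j}M_j^{-1}h_j$ satisfies $|b_{j+1}-b_j|=O(\varepsilon2^j|b_j|^2)$. By induction, $|b_j|\le2|h|$ and $b_j=h+O(\varepsilon|h|)$ for $j\le n$. If $n<m$, then (9) gives $2^{-m}h_m-2^{-n}h_n=O(\varepsilon2^{-n})=O(\varepsilon\varrho)$. This proves (10).

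*Step 3: the direction of motion.* Let $\sigma(x)=e^x/\operatorname{tr}e^x$, and let $\Pi$ take the traceless part. Since $D\log(e^x)[e^x]=I$, equation (3) gives, up to a positive factor,

$$\dot x=-\Pi\,D\log(e^x)\big[\sigma(\varphi(x))-\sigma(x)\big].\tag{11}$$

Put $y=\varphi(x)-x$. The map $\sigma$ is the gradient of $\log\operatorname{tr}e^x$, whose Hessian is bounded and is positive definite on traceless matrices. By Step 1, the right side of (11) on $L$ is therefore

$$-(\sigma(y)-\sigma(0))+o(\min(1,|y|)).$$

The same properties of the Hessian give

$$|\sigma(y)-\sigma(0)|\le C_d\min(1,|y|),\qquad\operatorname{tr}\big[y(\sigma(y)-\sigma(0))\big]\ge c_d|y|\min(1,|y|)$$

with $c_d>0$. So for $y\ne0$, the angle between $-\dot x$ and $y$ is at most $\psi_d+o(1)$ for some $\psi_d<\pi/2$. For $d=2$, the matrix $\sigma(y)-\sigma(0)$ is a positive multiple of $y$, so $\psi_2=0$.

*Step 4: a maximum principle.* Write $h=x-x^*$ and suppose that $\varrho=\max_L|h|>0$. By (10), $y/N=M_nh+o(\varrho)$ on $L$.

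If $T$ is small enough in terms of $d$, then $M_n$ is close to $I$. At a point of $L$ with $|h|=\varrho$, the angle between $-\dot x$ and $h$ is then acute. This is impossible, because the time derivative of $|h|^2$ vanishes at a maximum over $L$.

If $d=2$ and $T<3\pi$, Step 5 below shows that $\operatorname{tr}M_n$ is bounded below by a positive constant. The matrices $-M_n$ then lie in a compact set of Hurwitz matrices. So the solution of $M_n^TQ+QM_n=I$ is positive definite, with $Q$ and $Q^{-1}$ uniformly bounded. At a maximizer of $h^TQh$ on $L$, the norm $|h|$ is at least a constant times $\varrho$. By Step 3, the time derivative of $h^TQh$ there is a positive multiple of $-|h|^2+o(\varrho^2)$. This is again impossible.

Hence $\varrho=0$. On the ray $X=sX^*$, equation (3) reads $\dot s=\beta(s-s^N)$, so $L=\{X^*\}$.

*Step 5: the rotation is at most $T/6$.* Let $d=2$, $T<3\pi$ and $n\le m$. Passing to the coordinate $z$ changes $M_n$ by $O(\varepsilon^2)$. Along the equilibrium polygon, put

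$$p_j=\tfrac12(z_j+z_{j+1}),\quad \Delta_j=z_{j+1}-z_j,\quad \xi_j=p_j-\tfrac{3i}2\Delta_j,\quad E_j=|p_j|^2+\tfrac94|\Delta_j|^2.$$

By (5), $a_j=p_j-\frac32\Delta_j+O(\varepsilon^3)$, so

$$|a_j|^2=E_j-\tfrac32\big(|z_{j+1}|^2-|z_j|^2\big)+O(\varepsilon^4).$$

Since $|a_j|\le\sinh\varepsilon$, summing over $j<n$ gives

$$\sum E_j\le T+o(1),\qquad \sum|\Delta_j|^2\le\tfrac49T+o(1).\tag{12}$$

In (6), up to $O(\varepsilon^4)$, the coefficient of $h$ has imaginary part $\frac12\operatorname{Im}(p_j\bar\Delta_j)=\frac16(E_j-|\xi_j|^2)$. To the same accuracy, the coefficient of $\bar h$ is

$$\tfrac12z_j\Delta_j=\big(\tfrac14+\tfrac i{12}\big)(z_{j+1}^2-z_j^2)-\tfrac i6\xi_j\Delta_j .$$

To remove the telescoping term, set $C_jh=h+(\frac14+\frac i{12})z_j^2\bar h$. Then $\frac12C_{j+1}^{-1}Df_jC_j$ has the form $h\mapsto(1+\alpha_j)h+\gamma_j\bar h$, where $\alpha_j=O(\varepsilon^2)$ and

$$\operatorname{Im}\alpha_j=\tfrac16(E_j-|\xi_j|^2)+O(\varepsilon^4),\qquad|\gamma_j|=\tfrac16|\xi_j||\Delta_j|+O(\varepsilon^4).$$

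Write the product of the first $j$ of these maps as $h\mapsto u_jh+v_j\bar h$. Thus $u_0=1$, $v_0=0$, and

$$u_{j+1}=(1+\alpha_j)u_j+\gamma_j\bar v_j,\qquad v_{j+1}=(1+\alpha_j)v_j+\gamma_j\bar u_j .$$

The determinant $|u_j|^2-|v_j|^2$ is bounded below by a positive constant, so $t_j=|v_j/u_j|<1$. Consequently

$$t_{j+1}\le t_j+2|\gamma_j|+O(\varepsilon^4),\qquad\arg\frac{u_{j+1}}{u_j}\le\operatorname{Im}\alpha_j+|\gamma_j|t_j+O(\varepsilon^4).$$

Define $\arg u_n$ as the sum of these increments. By Cauchy–Schwarz and (12),

$$\arg u_n\le\sum\operatorname{Im}\alpha_j+\Big(\sum|\gamma_j|\Big)^2+o(1)\le\frac T6-\Big(\frac16-\frac T{81}\Big)\sum|\xi_j|^2+o(1)\le\frac T6+o(1).$$

Replacing $i$ by $-i$ in $\xi_j$ and $C_j$ changes each $u_j$ by $O(\varepsilon^2)$, and the same argument gives $\arg u_n\ge-T/6-o(1)$. Since $T/6<\pi/2$, the trace $\operatorname{tr}M_n=2\operatorname{Re}u_n+o(1)$ is bounded below by a positive constant. ∎

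## III. Realizing Arbitrary Dynamics

In long chains, the shape equation (11) can be made to approximate a Lotka–Volterra system. Such systems are known to be very flexible [11], [12], and the covariance inherits this flexibility.

**Theorem 4.** *Let $\delta=0$, $\kappa>1$ and $\eta>0$. Let $G$ be a smooth vector field on a closed manifold $\mathcal Y$. There exist $d$, $m$ and noise covariances of condition number at most $\kappa$ with the following properties.*

*The shape equation has an attracting invariant $C^1$ manifold diffeomorphic to $\mathbb S^1\times\mathcal Y$. After a time change, its vector field on that manifold is within $\eta$, in the $C^1$ norm, of*

$$\dot\vartheta=\omega,\qquad\dot y=G(y)\tag{13}$$

*for some constant $\omega$. For a nonempty open set of priors, the shape of $P_k$ approaches this manifold.*

**Remark 4.** Take $G$ to be Anosov and $\eta$ small. Unstable cone fields persist, so every orbit on the manifold has a positive Lyapunov exponent. The manifold we construct has diameter $O(2^{-m})$. The theorem therefore concerns the complexity of the motion, and not its amplitude.

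*Proof.* Say that a vector field *carries $G$* if it has a normally attracting manifold with the stated dynamics. This property is $C^1$-open (Appendix 2). By Theorem 6, some system $\dot\xi=-B(e^\xi-\mathbf 1)$ on $\mathbb R^{d-1}$ with $\det B>0$ carries $G$. This fixes $d$. Identify $\mathbb R^{d-1}$ with the traceless diagonal matrices $\Xi$ through $\xi_a=\Xi_{aa}-\Xi_{dd}$. Then $\sigma(\Xi)-I/d$ corresponds to $\sigma(\Xi)_{dd}(e^\xi-\mathbf 1)$.

*Choice of the links.* For a symmetric matrix $H$, consider two consecutive links with covariances $e^{-\varepsilon H}$ and $e^{2\varepsilon H}$. They map $I$ to $e^{\varepsilon H}$ and back to $I$. Their joint derivative is

$$h\mapsto2h+e^{\varepsilon H}he^{-\varepsilon H}+e^{-\varepsilon H}he^{\varepsilon H}=4\big(I+\tfrac{\varepsilon^2}4\operatorname{ad}_H^2+O(\varepsilon^4)\big)h,$$

where $\operatorname{ad}_Hh=Hh-hH$. Concatenate such pairs for $H_1,\dots,H_r$, and repeat this block $\lfloor4/\varepsilon^2\rfloor$ times. As $\varepsilon\to0$, we get $M/N\to\exp(\sum_l\operatorname{ad}_{H_l}^2)$. Finite products of such exponentials are obtained by further concatenation. In all cases $x^*=0$, $m\varepsilon^2$ is bounded, and the condition numbers tend to $1$.

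Let $E_{ab}$ denote the matrix units. For $H=E_{ab}+E_{ba}$ with $a<b$, the map $\operatorname{ad}_H^2$ multiplies each off-diagonal entry by $0$ or $1$. On diagonal matrices it acts by

$$\Xi\mapsto2(\Xi_{aa}-\Xi_{bb})(E_{aa}-E_{bb}).$$

These $\binom d2$ maps form a basis of the symmetric operators on traceless diagonal matrices, and their sum is $2d$ times the identity. So every symmetric operator on that space is a nonnegative combination of them, up to a multiple of the identity. Hence we can realize every positive definite operator, up to a positive factor.

Every real matrix with positive determinant is a product of positive definite matrices [15]. We can thus realize $\lambda B$ for some $\lambda>0$. A final block with $H_a=tE_{aa}$, $1\le a\le d$, leaves the diagonal unchanged and multiplies all off-diagonal entries by $e^{2t^2}$. Altogether $M/N\to\mathcal B$, where $\mathcal B$ acts as $\lambda B$ on the diagonal and multiplies off-diagonal entries by positive numbers as large as we wish.

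*The limiting equation.* On traceless symmetric matrices, consider

$$\dot\Xi=-\frac{\mathcal B(\sigma(\Xi)-I/d)}{\lambda\,\sigma(\Xi)_{dd}}.\tag{14}$$

On diagonal matrices this is the chosen Lotka–Volterra system. At a diagonal $\Xi$, the derivative $D\sigma$ multiplies each off-diagonal entry by a positive number. For large $t$, the off-diagonal directions are therefore strongly contracted, and (14) carries $G$.

Put $x=\mathcal B^{-1}\Xi/N$ with $\Xi$ bounded. Step 2 of the previous proof applies with $n=m-O(1)$. It gives $\varphi(x)=\Xi+o(1)$ and $h_j=O(2^{j-m})$. Since $D^2f_j=O(\varepsilon)$, the chain rule also gives $D\varphi(x)/N=M_m+O(\varepsilon)$. So $\varphi(\mathcal B^{-1}\Xi/N)\to\Xi$ in $C^1$ on bounded sets. After a time change, (11) thus converges in $C^1$ to (14). It carries $G$ once $\varepsilon$ is small.

*The priors.* Fix this chain, and let $S_k=P_k/\operatorname{tr}P_k$. The shape field in this coordinate is $g(S)=S\operatorname{tr}\Phi(S)-\Phi(S)$. Since $P_k=P_{k-1}-V_m$, equation (2) gives

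$$S_k=S_{k-1}+p^{N-1}\big(g(S_{k-1})+O(p)\big),\qquad p=\operatorname{tr}P_{k-1}\le\operatorname{tr}P_0.$$

Take a smooth strict Lyapunov function for the attracting manifold, and a compact sublevel set in its basin. If $S_0$ lies in this set and $\operatorname{tr}P_0$ is small, then $S_k$ never leaves it. The limit set of $S_k$ is compact and invariant, so it lies in the manifold. ∎

**Remark 5.** By Theorem 2, no re-weighting with $\delta<1$ removes the oscillation, whereas any $\delta>1$ does. Indeed, $P_k^{-1}\preceq P_0^{-1}+k\Lambda_0^{-1}$ then forces $\tilde P^{-1}\to0$. So $K_j\to I$ and $kP_k\to\sum_j\Lambda_j$. We do not treat the boundary case $\delta=1$.

## Appendix 1: Limit Sets of the Normalized Covariance

We use two published results.

* **Benaïm [8].** Let $x_k=x_{k-1}+a_k(g(x_{k-1})+o(1))$ stay in a compact subset of the domain of a smooth field $g$. Assume $a_k>0$, $a_k\to0$ and $\sum a_k=\infty$. Then the limit set of $x_k$ is compact, connected, invariant and internally chain recurrent.
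* **Benaïm and Hirsch [9].** Consider a planar flow with isolated equilibria. Every point of a compact internally chain recurrent set is an equilibrium, is periodic, or lies on a cycle of orbits joining equilibria.

The proof of (b) below is a standard cone argument; compare [10].

**Theorem 5.**

*(a) The sequences $X_k$ and $X_k^{-1}$ are bounded, and the limit set $L$ of $X_k$ is invariant under (3).*

*(b) If $M$ has an eigenvalue with real part below $1$, then $X_k$ converges only for a Lebesgue-null set of priors.*

*(c) Let $d=2$, and let both eigenvalues of $M$ have real part below $1$. Then either $L=\{X^*\}$, or $L$ is one periodic orbit whose shapes wind once around that of $X^*$. In the latter case $X_{\lfloor e^\tau k\rfloor}-X_k\to0$, where $\tau$ is the period.*

*Proof.* (a) Here $c$ and $C$ denote positive constants. By (2), $\|V_{j+1}\|\ge\|V_j\|^2/(\|V_j\|+\|\Lambda_j\|)$, so $\|V_m\|\ge c\min(\|\tilde P\|,\|\tilde P\|^N)$. Also

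$$P_{k-1}-P_k=P_{k-1}(P_{k-1}+R_m)^{-1}P_{k-1}\succeq k^{-2\delta}V_m .$$

Hence $t_k=\operatorname{tr}X_k$ satisfies, for $k\ge2$,

$$t_k\le t_{k-1}\Big(1+\frac2k\Big)\Big(1-\frac ck\min(k^{1-\delta},t_{k-1}^{N-1})\Big).$$

For large $k$, this sequence decreases whenever it exceeds a fixed level, so it is bounded.

By (1), $\|R_{j+1}^{-1}\|\le\|\Lambda_j^{-1}\|\|\tilde P\|^2\|R_j^{-1}\|^2$. Thus

$$\|R_m^{-1}\|\le C\|\tilde P\|^{N-2}=O(k^{(\delta-\beta)(N-2)})=O(k^{\beta-1}).$$

Summing gives $\|P_k^{-1}\|=O(k^\beta)$.

By (2), $\eta^{-N}V_m(\eta X)\to\Phi(X)$ in $C^1$ on compact sets as $\eta\to0$. Since $R_m=\tilde PV_m^{-1}\tilde P-\tilde P$, it follows that $\eta^{2-N}R_m^{-1}(\eta X)\to X^{-1}\Phi(X)X^{-1}$ in the same sense. Take $\eta=k^\delta(k-1)^{-\beta}$, which tends to $0$ because $\beta>\delta$. Then (1) becomes

$$X_k=X_{k-1}+\tfrac1k\big(\beta X_{k-1}-\Phi(X_{k-1})+e_k(X_{k-1})\big),\tag{15}$$

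where $e_k\to0$ in $C^1$ on compact sets of positive definite matrices. Now apply [8].

(b) Let $A$ be the Jacobian of (3) at $X^*$. By (4), we can choose $s>0$ so that $A-sI$ has an eigenvalue in the right half-plane and none on the imaginary axis. Solving Lyapunov equations on its stable and unstable subspaces gives a form $q(z)=z^TQz$ with

$$(A-sI)^TQ+Q(A-sI)\succ0,\qquad q(v)>0\ \text{ for some }v .$$

By (15), there are a closed ball around $X^*$ and a time $k_0$ with the following property. If two trajectories stay in the ball from a time $n\ge k_0$ on, their difference satisfies $q(z_k)\ge(1+2s/k)q(z_{k-1})$ for $k>n$. Since $z_k$ is bounded, $q(z_n)\le0$. The closed set of values $X_n$ of such trajectories thus meets each line parallel to $v$ at most once. It is null by Fubini's theorem.

Each map $P_{k-1}\mapsto P_k$ is analytic, and its derivative at $\eta I$ tends to the identity as $\eta\to0$. It is therefore a local diffeomorphism outside a null set, and preimages of null sets are null. A union over $n$ proves (b).

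(c) By (15), $S_k=X_k/\operatorname{tr}X_k$ satisfies the hypotheses of [8], with $g(S)=S\operatorname{tr}\Phi(S)-\Phi(S)$ and $a_k=(\operatorname{tr}X_{k-1})^{N-1}/k$. This analytic planar field has one equilibrium $S^*$. Its Jacobian there is a positive multiple of $I-M$, so $S^*$ is a source. A source lies on no cycle of connecting orbits, and it has a neighborhood that meets no nonconstant periodic orbit. By [9] and connectedness, the limit set of $S_k$ is either $\{S^*\}$ or a union of periodic orbits.

Suppose it contains more than one orbit. Then one of them is not isolated among periodic orbits. Let $D$ be the closed disc that it bounds, which contains $S^*$. Let $E$ be the union of the non-isolated periodic orbits in $D$. Return maps are analytic, so $E$ is open in $D$. The closure of $E$ is internally chain recurrent and misses $S^*$, so by [9] it consists of periodic orbits. Hence $E$ is also closed. Thus $E=D$, which is impossible since $S^*\notin E$.

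It remains to recover the scale. Along an orbit in $L$, put $y=(\operatorname{tr}X)^{N-1}$. In the time of the planar flow,

$$y'=(N-1)\big(\beta-y\operatorname{tr}\Phi(S)\big).$$

The coefficient $\operatorname{tr}\Phi(S)$ is positive, and it is periodic or constant. This linear equation has exactly one solution bounded on $\mathbb R$, which is correspondingly periodic or constant. So $L$ is $\{X^*\}$ or a single periodic orbit. The last assertion follows from $\operatorname{dist}(X_k,L)\to0$, equation (15) and Gronwall's inequality. ∎

## Appendix 2: Attracting Manifolds of Lotka–Volterra Systems

Universal approximation by Lotka–Volterra and replicator systems is due to [11], [12]. Section III needs a form that survives perturbation of the whole vector field, so we prove one here.

A compact invariant manifold is *normally attracting* if normal directions contract exponentially, and exponentially faster than any tangent direction. Fix $G$ and $\eta$. A field *carries $G$* if it has such a manifold, identified with $\mathbb S^1\times\mathcal Y$ by the restriction of a smooth map, on which its $C^1$ distance from (13) is less than $\eta$. Normally attracting manifolds persist under $C^1$-small perturbations and move little in $C^1$ [13]. Hence this property is open.

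We also use Fenichel's slow manifold theorem [14]. Consider a smooth system $\dot v=a(v,w,\varepsilon)$, $\varepsilon\dot w=b(v,w)$. Suppose that $b=0$ on a smooth graph over a compact domain of $v$, and that $\partial_wb$ is Hurwitz on this graph. For small $\varepsilon$, there is then a nearby locally invariant graph that attracts at a rate of order $1/\varepsilon$. The vector field on it converges in $C^1$ to the reduced field.

**Theorem 6.** *For some $n$ and some real $n\times n$ matrix $B$ with $\det B>0$, the system $\dot\xi=-B(e^\xi-\mathbf 1)$ carries $G$. The exponential acts coordinatewise.*

*Proof.* Embed $\mathcal Y$ in some $\mathbb C^p$. Extend $G$ so that $\mathcal Y$ is normally attracting. Then replace $G$ by a sufficiently $C^1$-close field that is polynomial in the real coordinates. For $v=(z,\zeta)\in\mathbb C\times\mathbb C^p$, put

$$F(v)=i\omega v+\big(\lambda z(1-|z|^2),\ zG(\bar z\zeta)\big).$$

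On $|z|=1$, the variables $\vartheta=\arg z$ and $y=\bar z\zeta$ obey (13). For large $\lambda$, the field $F$ therefore carries $G$, on a manifold $\mathcal M$ that does not depend on $\omega$.

View $F$ as a polynomial map of $\mathbb R^q$, $q=2p+2$, and complexify it. As $\omega\to\infty$, the map $F/\omega$ tends on bounded sets to a linear isometry of determinant $1$. So for large $\omega$, $F$ has a holomorphic inverse $\Theta$ near a closed complex ball $\Omega$, centered at $0$, whose interior contains $F(\mathcal M)$. Moreover, $\Theta(0)=0$ and $\det(-D\Theta(0))>0$.

The derivatives of $\log(1-a^Tu)$ with respect to $a\in\mathbb R^q$ at $a=0$ are nonzero multiples of all nonconstant monomials in $u$. Approximate $\Theta$ by a Taylor polynomial, and approximate these derivatives by finite differences. This shows that $\Theta$ is a uniform limit near $\Omega$ of maps

$$\hat\Theta(u)=C\log(\mathbf 1-Au),\qquad A\in\mathbb R^{n\times q},\quad C\in\mathbb R^{q\times n},\quad\|Au\|_\infty\le\tfrac12 .$$

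Choose $\hat\Theta$ so close that $D\hat\Theta$ is invertible on $\Omega$, that $\det CA=\det(-D\hat\Theta(0))>0$, and that the field $\hat\Theta^{-1}$ carries $G$.

Let $B=(AC+\varepsilon I)^{-1}$. Its determinant is positive for small $\varepsilon>0$, since $\det(AC+\varepsilon I)=\varepsilon^{n-q}\det(CA+\varepsilon I)$. Let $E=I-A(CA)^{-1}C$ be the projection onto $\ker C$ along the range of $A$. In the variables $v=C\xi$ and $w=E\xi$, the Lotka–Volterra system reads

$$(CA+\varepsilon I)\dot v=C(\mathbf 1-e^\xi),\qquad\varepsilon\dot w=E(\mathbf 1-e^\xi).$$

The fast field vanishes where $\mathbf 1-e^\xi=Au$. There $v=\hat\Theta(u)$, and the reduced equation is $\dot v=u=\hat\Theta^{-1}(v)$.

It remains to check the Hurwitz condition at real $u\in\Omega$. Suppose that $sw=-E\operatorname{diag}(e^\xi)w$, with $Cw=0$ and $\operatorname{Re}s\ge0$. Then $\big((s+1)I-\operatorname{diag}(Au)\big)w=Ab$ for some vector $b$. Hence

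$$0=Cw=-\frac1{s+1}D\hat\Theta\Big(\frac u{s+1}\Big)b .$$

Since $u/(s+1)\in\Omega$, we get $b=0$, and so $w=0$. The slow manifold theorem therefore applies. For small $\varepsilon$, the field on the slow manifold carries $G$, and the transverse contraction dominates all rates within it. So the full system carries $G$. ∎

## References

[1] V. Krishnamurthy and C. R. Rojas. Slow convergence of interacting Kalman filters in word-of-mouth social learning. arXiv:2410.08447, 2024.

[2] X. Vives. How fast do rational agents learn? *Review of Economic Studies*, 60, 1993.

[3] C. Chamley. *Rational Herds: Economic Models of Social Learning*. Cambridge University Press, 2004.

[4] A. Da Col, C. R. Rojas and V. Krishnamurthy. On word-of-mouth and private-prior sequential social learning. arXiv:2504.02913, 2025.

[5] A. Da Col and C. R. Rojas. Do hierarchical networks actually learn? Insights from word-of-mouth estimation. arXiv:2611.20806, 2026.

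[6] P. Bougerol. Kalman filtering with random coefficients and contractions. *SIAM J. Control Optim.*, 31, 1993.

[7] R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

[8] M. Benaïm. A dynamical system approach to stochastic approximations. *SIAM J. Control Optim.*, 34, 1996.

[9] M. Benaïm and M. W. Hirsch. Chain recurrence in surface flows. *Discrete Contin. Dyn. Syst.*, 1, 1995.

[10] I. Panageas, G. Piliouras and X. Wang. First-order methods almost always avoid saddle points: the case of vanishing step-sizes. *NeurIPS*, 2019.

[11] V. Kozlov and S. Vakulenko. On chaos in Lotka–Volterra systems: an analytical approach. *Nonlinearity*, 26, 2013.

[12] G. P. Andrade, R. Frongillo and G. Piliouras. Learning in matrix games can be arbitrarily complex. arXiv:2103.03405, 2021.

[13] N. Fenichel. Persistence and smoothness of invariant manifolds for flows. *Indiana Univ. Math. J.*, 21, 1971.

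[14] N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations*, 31, 1979.

[15] C. S. Ballantine. Products of positive definite matrices. III. *J. Algebra*, 10, 1968.
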